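# HOW MUCH TUNING DOES A PLUG-IN RULE NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-in discrimination rule compares two scores, each computed from one of the two samples. In practice the two computations share tuning parameters chosen from both samples. We determine what $B$ jointly chosen bits are worth in the model of Mammen and Tsybakov. The Bayes set in $[0,1]^d$ has a boundary of smoothness $\gamma\ge1$, the margin exponent is $\alpha$, and the difference of the densities vanishes at the boundary to order $1/\alpha$. For arbitrary scores and an arbitrary method of tuning, the minimax excess risk has exact order $(nB^{\gamma-1})^{-(1+\alpha)/(2+d\alpha)}$ until it meets the unrestricted optimal rate. Tuning therefore multiplies the effective sample size by $B^{\gamma-1}$. For $\gamma>1$, the optimal rate is reached only when the tuning parameter has as many bits, up to a constant factor, as an optimal sieve estimate. The lower bound rests on a direct product inequality for comparisons of real numbers.

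*Key words and phrases.* Discrimination analysis, plug-in rules, sieves, optimal rates, parallel repetition.

## 1. Introduction.

Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_m)$ be independent i.i.d. samples from unknown Lebesgue densities $f$ and $g$ on $K=[0,1]^d$, $d\ge2$. A set $G\subset K$ serves as a decision rule, assigning a new observation to $f$ when it falls in $G$. For equal prior probabilities the best set is $G^*=\{f\ge g\}$. The Bayes risk of $G$ exceeds that of $G^*$ by half of
$$d_{f,g}(G,G^*)=\int_{G\triangle G^*}|f-g| .$$
We write $d_\triangle(G,G^*)$ for the volume of $G\triangle G^*$, and $\nu=n\wedge m$.

Mammen and Tsybakov (1999), cited below as MT, found the optimal rates for these distances when $G^*$ has a smooth boundary. Their rules fit the set directly, for instance by minimizing the empirical risk over a finite sieve. They contrast this with plug-in rules $\{\hat f\ge\hat g\}$, which they argue inherit the slow rates of density estimation.

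The two kinds of procedure are the ends of one scale. The estimates $\hat f$ and $\hat g$ are seldom computed in isolation: a bandwidth, the orientation of a kernel or a transformation of the data is usually chosen from both samples. A sieve estimate is the extreme case, in which everything is chosen jointly and nothing is left to the individual samples. We measure the position of a rule on this scale by the number $B$ of bits chosen jointly, and ask two questions.

1. What is the best rate for a plug-in rule with $B$ jointly chosen bits?
2. How large must $B$ be for the optimal rate of MT?

One might hope that few bits suffice. A rough outline of the boundary would tell the density estimates in which directions to smooth, and they would supply the detail. We show that such an outline does help, and that it multiplies the effective sample size by $B^{\gamma-1}$, where $\gamma$ is the smoothness of the boundary. Our main result is that no other use of the bits does better, whatever is plugged in and even if an oracle does the tuning. The optimal rate thus becomes available only when the tuning parameter could describe the boundary by itself.

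To our knowledge this trade-off has not been studied. Marron (1983) proved optimality of plug-in rules for smooth densities, and Hall and Kang (2005) analysed the joint choice of the two bandwidths. Audibert and Tsybakov (2007) obtained fast rates for plug-in rules and for hybrids of plug-in rules and sieves. Their complexity assumptions concern the regression function rather than the boundary, and their estimates may combine the samples freely. The model of arbitrary, separately computed scores is due to Goldberg (2001). The closest earlier lower bound is that of Long, Servedio and Simon (2007), who constructed a learnable problem that no such rule can learn. Their result does not treat rates or joint tuning. Raina, Shen, Ng and McCallum (2004) proposed parametric classifiers in which only a few parameters are fitted jointly. Bit budgets also occur in distributed estimation [Zhu and Lafferty (2018), Szabó and van Zanten (2020)]. There the estimate is built from the transmitted bits alone, whereas our rules also compare two exact real numbers at every point of $K$.

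The upper bound uses histograms bent along an approximate boundary, in the spirit of the bandelets of Le Pennec and Mallat (2005). For the lower bound we place many copies of a finite two-player game along the boundary and show that winning nearly all of them is exponentially unlikely. The parallel repetition theorem of Raz (1998) does not give this, because its exponent deteriorates with the number of possible answers and our answers are real numbers. We count closed walks instead. The use of forbidden subgraphs in parallel repetition goes back to Feige and Verbitsky (2002); see also Hązła, Holenstein and Rao (2016). The trace inequality we use is the even cycle case of Sidorenko's (1993) inequality.

## 2. The results.

Write $x=(x',x_d)$, and let $\lambda$ be Lebesgue measure. Fix $\gamma\ge1$ and $L,\alpha>0$. As in MT, $\Sigma(\gamma,L)$ consists of the functions $b:[0,1]^{d-1}\to[0,1]$ that differ at each $y'$ by at most $L|y'-x'|^\gamma$ from their Taylor polynomial at $x'$, for all $x'$. The order of the polynomial is the largest integer strictly below $\gamma$.

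Let $\mathscr F$ be the class of pairs of probability densities on $K$, bounded by $c_1$, such that for some $b\in\Sigma(\gamma,L)$,
$$\{f\ge g\}=\{x\in K:x_d\le b(x')\},\tag{1}$$
$$\lambda\{x\in K:|f-g|(x)\le\eta\}\le c_2\eta^\alpha\quad\text{for all }\eta>0,\tag{2}$$
$$|f-g|(x)\le c_3|x_d-b(x')|^{1/\alpha}\quad\text{for all }x\in K.\tag{3}$$
Conditions (1) and (2) define the boundary fragment model of MT. Condition (3) is their interpretation of the exponent $\alpha$. For $\alpha=1$ and $b<1$, it follows from the Lipschitz condition that defines their class $\mathscr F'_{\rm frag}$.

We assume that $c_1\ge2$ and that $c_2,c_3$ exceed a constant depending only on $\alpha$. The letters $c,C$ denote positive constants that may depend on $d$ and the parameters of $\mathscr F$, but not on $n$, $m$ or $B$. By Lemma 2 of MT, (2) implies
$$d_{f,g}(G,G^*)\ge c\,d_\triangle(G,G^*)^{(1+\alpha)/\alpha}.\tag{4}$$

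A *plug-in rule* is a set of the form
$$G=\{x\in K:\varphi(x,X)\ge\psi(x,Y)\},$$
where $\varphi$ and $\psi$ are arbitrary measurable real functions. They need not estimate densities, and they may depend on $n$, $m$ and the parameters of $\mathscr F$. A *$B$-bit rule* consists of a list $\mathscr L$ of at most $2^B$ plug-in rules and an arbitrary measurable method of selecting one of them from $(X,Y)$. Cross-validation over $2^B$ values of a tuning parameter is an example. So is a sieve estimate over $2^B$ sets, since a fixed set is a plug-in rule.

Put
$$\rho=\frac{d-1}{\gamma},\qquad \tau=\nu^{\alpha/(2+\alpha+\rho\alpha)},\qquad
\Delta_B=\big[\nu\,(B\wedge\tau^\rho)^{\gamma-1}\big]^{-\alpha/(2+d\alpha)} .$$
The optimal rates of MT are $\tau^{-1}$ for $d_\triangle$ and $\tau^{-(1+\alpha)/\alpha}$ for $d_{f,g}$. Their sieve attains these rates with a number of bits of order $\tau^\rho$. A direct calculation gives
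$$\tau^{-1}\le\Delta_B\le B^{-1/\rho}\qquad\text{for }1\le B\le\tau^\rho,\tag{5}$$
with equalities at $B=\tau^\rho$.

We first define a $B$-bit rule. We may suppose that $B\le\tau^\rho$, leaving further bits unused. The $\varepsilon$-entropy of $\Sigma(\gamma,L)$ in the supremum norm is at most $C\varepsilon^{-\rho}$ [Kolmogorov and Tikhomirov (1959)]. Hence, for a constant $A\ge1$ and $\varepsilon=1\wedge AB^{-1/\rho}$, the class contains an $\varepsilon$-net $\mathscr N$ with at most $2^B$ elements. Divide $[0,1]^{d-1}$ into cubes of side
$$w=1/\lceil\varepsilon^{1-1/\gamma}/\Delta_B\rceil .$$
For $\bar b\in\mathscr N$, partition $[0,1]^{d-1}\times\mathbb R$ into the cells
$$\{x:\ x'\text{ lies in a given cube},\ k\Delta_B\le x_d-\bar b(x')<(k+1)\Delta_B\},\qquad k\in\mathbb Z.$$
On cells contained in $K$, let $\varphi$ and $\psi$ be the histograms of the first halves of the two samples. Put $(\varphi,\psi)=(1,0)$ on cells that reach below $x_d=0$, and $(\varphi,\psi)=(0,1)$ on the remaining cells. This gives one plug-in rule for each $\bar b$. Let $\hat G_B$ be the one with the smallest empirical risk on the second halves of the samples.

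**THEOREM 1.** *For all $\nu\ge2$ and $B\ge1$,*
$$\sup_{\mathscr F}\mathbf E\,d_\triangle(\hat G_B,G^*)\le C\Delta_B,\qquad
\sup_{\mathscr F}\mathbf E\,d_{f,g}(\hat G_B,G^*)\le C\Delta_B^{(1+\alpha)/\alpha}.$$

The next theorem shows that no list of the same size contains a better rule. The limitation is therefore not caused by the difficulty of selection.

**THEOREM 2.** (i) *Let $1\le B\le\tau^\rho$. Every list $\mathscr L$ of at most $2^B$ plug-in rules satisfies*
$$\sup_{\mathscr F}\mathbf E\min_{G\in\mathscr L}d_\triangle(G,G^*)\ge c\Delta_B,\qquad
\sup_{\mathscr F}\mathbf E\min_{G\in\mathscr L}d_{f,g}(G,G^*)\ge c\Delta_B^{(1+\alpha)/\alpha}.$$

(ii) *Every decision rule has maximal risk over $\mathscr F$ at least $c\tau^{-1}$ for $d_\triangle$, and at least $c\tau^{-(1+\alpha)/\alpha}$ for $d_{f,g}$.*

*For $\alpha=1$, both statements remain true if $f$ and $g$ are also required to be Lipschitz with constant $1$.*

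Part (ii) is the lower bound of MT, which we verify for our smaller class. Part (i) is proved for a prior that does not depend on $\mathscr L$, so it also covers scores that share a random seed. The proof applies even if the score for the larger sample is given the true density of that sample.

**COROLLARY 1.** *Uniformly in $\nu\ge2$ and $B\ge1$,*
$$\inf_{B\text{-bit rules }\tilde G}\ \sup_{\mathscr F}\mathbf E\,d_{f,g}(\tilde G,G^*)\ \asymp\
\max\Big\{\big(\nu B^{\gamma-1}\big)^{-\frac{1+\alpha}{2+d\alpha}},\ \nu^{-\frac{1+\alpha}{2+\alpha+\rho\alpha}}\Big\}.$$
*If $\gamma>1$ and $\nu\to\infty$, the unrestricted optimal rate is attainable if and only if $\liminf B/\tau^\rho>0$. A rate faster than $\nu^{-1/2}$ is attainable if and only if $\gamma>d-1$ and*
$$B\,\nu^{-\alpha(d-2)/[2(1+\alpha)(\gamma-1)]}\to\infty .$$

Take, for example, $d=3$, $\gamma=3$ and $\alpha=1$. The rate is $(\nu B^2)^{-2/5}$. It starts at $\nu^{-2/5}$, the squared error of estimating a Lipschitz density. It passes $\nu^{-1/2}$ at $B=\nu^{1/8}$, and reaches the optimal rate $\nu^{-6/11}$ at $B=\nu^{2/11}$.

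In the plane, the rate before saturation is $(\nu B^{\gamma-1})^{-1/2}$ for every $\alpha$. When $\gamma>1$, any unbounded amount of tuning then gives a fast rate. In every dimension, however, a search over polynomially many tunings gains at most a power of $\log\nu$.

The lower bound persists if the comparison of scores is replaced by a short negotiation at each point. Say that a rule has *rank $R$* if
$$\mathbf I(x\in G)=\sum_{r=1}^R\varphi_r(x,X)\psi_r(x,Y),\qquad|\varphi_r|,|\psi_r|\le1 .$$
Suppose that the holders of the two samples decide each $x$ by exchanging $k$ bits, which may depend on $x$. Every transcript occurs on a product set of samples, so the rule has rank $2^k$.

**THEOREM 3.** *For each fixed $R$, Theorem 2(i) holds for lists of rules of rank $R$, with $c$ depending also on $R$.*

We close the section with some remarks on the scope of these results.

**REMARK 1.** For $\gamma<1$ no tuning is needed. Take $\bar b=0$ and cells of height $\tau^{-1}$ and width of order $\tau^{-1/\gamma}$. The first part of the proof of Theorem 1 shows that this single histogram rule has the rate of MT.

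**REMARK 2.** The lower bound extends to convex sets. Take $\gamma=2$, and in the proof of Theorem 2 replace the level $1/2$ by $1/2-\kappa'|x'|^2$, with $\kappa'$ small and $\kappa$ much smaller than $\kappa'$. This shear preserves volumes and makes all the boundaries concave. For planar convex sets and $\alpha=1$, the rate $\nu^{-4/7}$ found by MT therefore requires at least $c\nu^{1/7}$ bits.

**REMARK 3.** Theorems 2 and 3 hold a fortiori without (3), but Theorem 1 uses this condition. We do not determine the exact trade-off without (3), or for densities smoother than Lipschitz. Continuous tuning parameters are covered after discretization. Some restriction of this kind is necessary, since one real number can encode any member of a sieve.

## 3. Proofs.

**PROOF OF THEOREM 1.** Write $\Delta=\Delta_B$. By (4) and Jensen's inequality it suffices to treat $d_{f,g}$. From (5) we have $\Delta\le\varepsilon\le1$, so $w\asymp\Delta\varepsilon^{1/\gamma-1}$. Every cell $E$ therefore satisfies
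$$\nu\lambda(E)\asymp\nu\Delta^dB^{\gamma-1}=\Delta^{-2/\alpha}.\tag{6}$$

Choose $\bar b\in\mathscr N$ with $\|b-\bar b\|_\infty\le\varepsilon$. Then $b-\bar b$ is Lipschitz with constant $C\varepsilon^{1-1/\gamma}$. For $\gamma=1$ this is immediate. For $\gamma>1$, its Taylor polynomial at $x'$ is bounded by $C\varepsilon$ on a cube of side $\varepsilon^{1/\gamma}$ containing $x'$, and equivalence of norms on polynomials bounds the gradient at $x'$. Consequently $x_d-b(x')$ oscillates by at most $C_1\Delta$ on each cell, for a constant $C_1$.

Consider the plug-in rule belonging to this $\bar b$. By (3), the band $|x_d-b(x')|\le C_1\Delta$ contributes at most $C\Delta^{1+1/\alpha}$ to its loss. A point outside the band belongs to a cell that lies on one side of the graph of $b$. If that cell is not contained in $K$, it is labelled correctly by definition.

It remains to consider cells $E\subset K$ on which $f-g$ has constant sign. Let $\theta_E$ be the average of $|f-g|$ over $E$. By Bernstein's inequality and (6), $E$ is mislabelled with probability at most $\exp(-c\theta_E^2\Delta^{-2/\alpha})$. If $\theta_E\le\eta$, then $|f-g|\le2\eta$ on at least half of $E$. By (2), such cells have total volume at most $C\eta^\alpha$. Summing over dyadic ranges of $\theta_E/\Delta^{1/\alpha}$ gives
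$$\sum_E\lambda(E)\,\theta_E\exp(-c\theta_E^2\Delta^{-2/\alpha})\le C\Delta^{(1+\alpha)/\alpha}.$$
Thus one candidate has expected loss of the required order.

For the selection step, condition on the first halves of the samples. Let $G$ be a candidate, and put $e(G)=d_{f,g}(G,G^*)$. Let $\hat e(G)$ be twice the difference between the empirical risks of $G$ and $G^*$ on the second halves. It has mean $e(G)$ and is a sum of independent terms bounded by $C/\nu$. By (4), its variance is at most $Ce(G)^{\alpha/(1+\alpha)}/\nu$.

Let $y>0$ and $u=(B+y)/\nu$. By Bernstein's inequality, a union bound and Young's inequality, with probability at least $1-2e^{-y}$ all candidates satisfy
$$|\hat e(G)-e(G)|\le\tfrac12e(G)+C\big(u^{(1+\alpha)/(2+\alpha)}+u\big).$$
Since $\hat G_B$ minimizes $\hat e$, integration over $y$ yields
$$\mathbf E\,e(\hat G_B)\le3\,\mathbf E\min_Ge(G)+C(B/\nu)^{(1+\alpha)/(2+\alpha)}.$$
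Finally, $B/\nu\le\tau^\rho/\nu=\tau^{-(2+\alpha)/\alpha}$ and $\tau^{-1}\le\Delta$. □

**PROOF OF THEOREM 2.** We begin with the finite game. Fix an integer $J\ge16d$, let
$$\mathscr T=\{T\subset\{1,\dots,J\}:1\le|T|\le d-1\},$$
and fix an integer $q\ge3d|\mathscr T|$. Let $U=(U_T)_{T\in\mathscr T}$, $j$ and $s$ be independent and uniform on $\{1,\dots,q\}^{\mathscr T}$, $\{1,\dots,J\}$ and $\{-1,1\}$, respectively. Put
$$W=\big(j,\ (U_T-s/2)_{T\ni j}\big).$$
One player sees $U$ and the other sees $W$. They try to find $s$, which is a function $s(U,W)$ of their two inputs.

**LEMMA 1.** *Let $(U_i,W_i,s_i)$, $i=1,\dots,N$, be independent copies of $(U,W,s)$. Given these variables, let $X$ and $Y$ be independent random elements, the law of $X$ depending only on $\mathbf U=(U_i)$ and that of $Y$ only on $\mathbf W=(W_i)$. For arbitrary measurable real functions $\varphi_i,\psi_i$, let*
$$D=\#\{i:\ \mathbf I(\varphi_i(X)\ge\psi_i(Y))\ne\mathbf I(s_i=1)\}.$$
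*Then $\mathbf Ee^{-D}\le e^{-c_0N}$, where $c_0>0$ depends only on $d$, $J$ and $q$. The same holds if the comparisons use $>$ in place of $\ge$.*

**PROOF.** Consider first one copy. Let $\Pi$ be the Markov matrix that draws $W$ given $U$ and then redraws $U$ given $W$. It is symmetric and positive semidefinite. For a centred function $F$ of $U$,
$$\langle F,\Pi F\rangle=\mathbf E\big[\mathbf E(F\mid W)^2\big]\le\frac1J\sum_{l=1}^J\mathbf E\big[\mathbf E(F\mid U_T,\,T\ni l)^2\big]\le\frac{d-1}J\,\mathbf EF^2.\tag{7}$$
For the last inequality, expand $F$ in its orthogonal Hoeffding decomposition. A component indexed by a nonempty family of sets $T$ survives the conditioning only if $l$ belongs to all these sets, and this happens for at most $d-1$ values of $l$. It follows that
$$\operatorname{tr}\Pi^r\le1+q^{|\mathscr T|}16^{-r}.\tag{8}$$

A *closed walk* is a sequence $u^1,w^1,\dots,u^r,w^r,u^{r+1}=u^1$ with positive weight
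$$\prod_{k=1}^r\mathbf P(w^k\mid u^k)\,\mathbf P(u^{k+1}\mid w^k).$$
The weights sum to $\operatorname{tr}\Pi^r$. Call the walk *descending* if $s(u^k,w^k)=1$ and $s(u^{k+1},w^k)=-1$ for all $k$. We claim that for $r\ge d$ the descending walks have total weight at least $8^{-r}$.

Let $t_0$ be the number of sets in $\mathscr T$ that omit a given index. Each $u$ is compatible with $2J$ equally likely values of $w$. Each $w$ is compatible with at most $2q^{t_0}$ equally likely values of $u$. Hence every closed walk has weight at least $(4Jq^{t_0})^{-r}$.

Choose $j_1,\dots,j_r$ so that any $d$ cyclically consecutive terms are distinct. There are at least $(J-2d)^r$ choices. When $j_k\notin T$, choose $u_T^{k+1}$ freely in $\{d,\dots,q\}$. When $j_k\in T$, put $u_T^{k+1}=u_T^k-1$. At most $d-1$ cyclically consecutive indices belong to $T$, so these prescriptions determine all the $u_T^k$, with values in $\{1,\dots,q\}$. Together with $w^k=(j_k,(u_T^k-1/2)_{T\ni j_k})$ they form a descending walk. These walks are distinct, and their total weight is at least
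$$\Big[\frac{J-2d}{4J}\Big(1-\frac dq\Big)^{t_0}\Big]^r\ge\Big(\frac7{32}\cdot\frac23\Big)^r\ge8^{-r}.$$
This proves the claim.

Fix $r\ge d$ with $q^{|\mathscr T|}16^{-r}\le8^{-r}/4$. By (8) and the claim,
$$\sum_{\text{closed walks}}\text{weight}\cdot e^{-\mathbf I(\text{descending})}\le1-\tfrac148^{-r}.\tag{9}$$

We now pass to $N$ copies. The joint law of $\mathsf A=(\mathbf U,X)$ and $\mathsf B=(\mathbf W,Y)$ has density
$$\prod_{i=1}^N\frac{\mathbf P(u_i,w_i)}{\mathbf P(u_i)\mathbf P(w_i)}$$
with respect to the product of its marginals. Let $\Phi(\mathsf A,\mathsf B)$ be this density multiplied by $e^{-D}$, with $\Phi=0$ where the density vanishes. This bounded kernel defines a Hilbert–Schmidt operator between the two marginal $L_2$ spaces. Since $\mathbf Ee^{-D}=\langle1,\Phi1\rangle\le\|\Phi\|$,
$$(\mathbf Ee^{-D})^{2r}\le\operatorname{tr}(\Phi\Phi^*)^r=\int\prod_{k=1}^r\Phi(\mathsf A^k,\mathsf B^k)\,\Phi(\mathsf A^{k+1},\mathsf B^k).\tag{10}$$
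Here $\mathsf A^{r+1}=\mathsf A^1$, and the integral is with respect to the product of the marginal laws.

Where the integrand is positive, each coordinate $i$ traces a closed walk. If that walk is descending, at least one of its $2r$ comparisons is wrong. Otherwise we would have
$$\varphi_i(X^1)\ge\psi_i(Y^1)>\varphi_i(X^2)\ge\dots\ge\psi_i(Y^r)>\varphi_i(X^1).$$
The other convention for ties gives the same contradiction. The product of the factors $e^{-D}$ in (10) is therefore at most $\exp(-\#\{\text{descending coordinates}\})$. After this replacement the integral factorizes over $i$, and each factor is the left side of (9). The lemma follows with $c_0=8^{-r}/(8r)$. □

We return to the theorem. By (4) and Jensen's inequality it suffices to treat $d_\triangle$. We may assume that $m=\nu$. In the other case, exchange the populations, reflect $x_d$ and use the version of Lemma 1 with $>$.

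*Construction of the prior.* Put
$$p(y)=\tfrac14\operatorname{sign}(y)|y|^{1/\alpha},\qquad p_a(y)=\operatorname{sign}(y)\,[p(a)+p(|y|-a)],\quad a\ge0.$$
For $s=\pm1$,
$$p_a(y)+sp(a)\ \text{ has the sign of }y+sa\ \text{ and modulus of order }|y+sa|^{1/\alpha},\tag{11}$$
with constants depending only on $\alpha$. By oddness it suffices to check $s=-1$. For $y\ge0$ the expression equals $p(y-a)$. For $y<0$ it equals $-2p(a)-p(|y|-a)$, and (11) follows on separating the cases $|y|\le2a$ and $|y|>2a$. For $\alpha=1$ we have simply $p_a(y)=y/4$.

Define linear forms on $\mathbb R^d$ by
$$\ell_l(v)=v_d-\sum_{k=1}^{d-1}l^kv_k,\qquad l=1,\dots,J.$$
Their coefficients are integers, with absolute sum at most $A_0=dJ^d$. Any $d$ of the forms are linearly independent, by Vandermonde's determinant. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Put $\zeta(v')=\prod_{k<d}\chi(v_k)$.

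A constant $c_4\in(0,1]$, depending only on $d$, $J$ and $q$, will be specified in (17). Let $N_0$ be the least positive integer with $N=N_0^{d-1}\ge4B/c_4$, so that $N\asymp B$. For the rest of the proof put
$$\varepsilon=\kappa N_0^{-\gamma},\qquad\Delta=c_*\Delta_B,\qquad\delta=\Delta/\varepsilon,\qquad h=H\delta .$$
We first choose $H\ge32$ large and $\kappa$ small, and then $c_*$ small. By (5), $\delta\le Cc_*$, so we may assume that $h\le1/8$.

Divide $[0,1]^{d-1}$ into $N$ equal cubes, and $K$ into the columns above them. In a column whose base has centre $x'_0$, use the coordinates
$$v'=N_0(x'-x_0'),\qquad v_d=(x_d-1/2)/\varepsilon .$$
Each column receives its own parameters, all independent and uniformly distributed:

- a direction $j\in\{1,\dots,J\}$ and a sign $s\in\{-1,1\}$;
- an offset $t$ in $I_0=\{t:|t|\le A_0,\ \operatorname{dist}(t,h\mathbb Z)\le h/8\}$;
- integers $\omega_{S,k}\in[-2^dq,2^dq]$, for $S\in\mathscr T$ and $k\in\mathbb Z^S$.

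Define on this column
$$z(v)=\sum_{S\in\mathscr T}\sum_{k\in\mathbb Z^S}\omega_{S,k}\prod_{l\in S}\chi\big(\ell_l(v)/h-k_l\big).$$
Only finitely many coefficients matter, and $|z|\le2^dq|\mathscr T|$. Put
$$b_0(x')=\tfrac12+\varepsilon\zeta(v')\Big(t+\sum_{k<d}j^kv_k\Big),\qquad a(x')=\Delta\zeta(2v'),\qquad b=b_0+sa .$$
Where $a>0$ we have $b_0-x_d=\varepsilon(t-\ell_j(v))$. With $\chi_*=\chi(4(\ell_j(v)-t)/h)$, set
$$f_0=1+2p(a)z,\qquad g_0=1-p_a(b_0-x_d)+2p(a)\chi_*\,(z-s/2).\tag{12}$$
Thus $f_0$ carries the whole field $z$ and does not depend on the boundary. The function $g_0$ carries a copy of $z$, shifted by $s/2$, on a thin slab around the boundary.

To normalize, fix a Lipschitz probability density $\xi$ on $K$ that vanishes for $x_d\ge1/8$, and put
$$f=f_0+\Big(1-\int_Kf_0\Big)\xi,\qquad g=g_0+\Big(1-\int_Kg_0\Big)\xi .\tag{13}$$

*Proof that $(f,g)\in\mathscr F$.* The function $b-1/2$ is $\kappa N_0^{-\gamma}$ times a sum of disjointly supported smooth functions of the variables $v'$, with uniformly bounded derivatives. For small $\kappa$, therefore, $b\in\Sigma(\gamma,L)$ and $1/4\le b\le3/4$. Next,
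$$f_0-g_0=\big[p_a(b_0-x_d)+sp(a)\big]+(1-\chi_*)\,p(a)(2z-s).$$
By (11), the bracket has the sign of $b-x_d$ and modulus of order $|b-x_d|^{1/\alpha}$. The last term vanishes unless $|b-x_d|\ge(H/16-1)\Delta$. For large $H$ its modulus is at most half that of the bracket.

Since $p_a$ is odd, the coefficients of $\xi$ in (13) are $O(\kappa+\Delta^{1/\alpha})$. On the support of $\xi$ we have $b-x_d\ge1/8$. Hence, for small $\kappa$ and $c_*$, we get $1/2\le f,g\le2$, and $f-g$ has the sign of $b-x_d$ and modulus of order $|b-x_d|^{1/\alpha}$. The constants in this last relation depend only on $\alpha$. This proves (1)–(3).

Suppose that $\alpha=1$. Since $\varepsilon\le1/N_0$, the gradients of $z$ and $\chi_*$ with respect to $x$ are $O(1/(H\Delta))$. The gradients of $a$ and $b_0$ are $O(\kappa)$, and $a$ vanishes near the sides of each column. Thus $f$ and $g$ are $1$-Lipschitz for our choice of constants.

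*Test points.* We next choose random points at which a rule has to play the game. Let $\Lambda$ be the set of $v\in[-1/8,1/8]^d$ within supremum distance $h/(16A_0)$ of $h\mathbb Z^d$. Its volume is at least $(128A_0)^{-d}$. For $v\in\Lambda$, each $\ell_l(v)$ is within $h/16$ of a multiple $hk_l(v)$ of $h$. Write
$$\omega_S(v)=\omega_{S,(k_l(v))_{l\in S}},\qquad U_T(v)=\sum_{\emptyset\ne S\subset T}\omega_S(v),\qquad S,T\in\mathscr T.$$
By Möbius inversion, $(\omega_S(v))\mapsto(U_T(v))$ is a bijection of $\mathbb Z^{\mathscr T}$. The preimage of $\{1,\dots,q\}^{\mathscr T}$ lies in the support of the prior.

Given the parameters, and independently of the samples, draw independently in each column a point $v^\circ$ with subprobability density
$$\delta^{-1}\,\mathbf I\big\{v\in\Lambda,\ |\ell_j(v)-t|\le\delta/2,\ U(v)\in\{1,\dots,q\}^{\mathscr T}\big\}.\tag{14}$$
Its total mass is at most $4^{1-d}$. Call the column *active* if a point is drawn, and *idle* otherwise.

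In an active column put $t'=t-\ell_j(v^\circ)$. For every $v^\circ\in\Lambda$, every $j$ and every $|t'|\le\delta/2$, the number $\ell_j(v^\circ)+t'$ belongs to $I_0$. Changing variables from $t$ to $t'$ in the joint density gives two conclusions.

First, the columns are active independently, each with probability
$$\frac{\lambda(\Lambda)}{\lambda(I_0)}\Big(\frac q{2^{d+1}q+1}\Big)^{|\mathscr T|}\ge\pi_0>0,$$
where $\pi_0$ depends only on $d$, $J$ and $q$.

Second, let $\mathscr H$ record the set of active columns and all parameters of the idle columns. In each active column let it also record $v^\circ$, $t'$ and all coefficients other than the $\omega_S(v^\circ)$. Given $\mathscr H$, the triples $(U(v^\circ),j,s)$ of the active columns are independent and uniform, exactly as in the game.

At a test point $b-x_d=\varepsilon t'+s\Delta$, with $|\varepsilon t'|\le\Delta/2$. The point therefore belongs to $G^*$ if and only if $s=1$. Let $D(G)$ be the number of test points misclassified by $G$. In the coordinates $x$, the density (14) is at most $N/\Delta$. Applying this bound to the member of $\mathscr L$ closest to $G^*$ gives
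$$\mathbf E\min_{G\in\mathscr L}D(G)\le\frac N\Delta\,\mathbf E\min_{G\in\mathscr L}d_\triangle(G,G^*).\tag{15}$$
Here and below, expectations include the prior.

*Change of measure.* Given $\mathscr H$, the density $f$ is a function of the inputs $\mathbf U$ of the first player. We modify $g$ slightly so that it becomes a function of $\mathbf W$.

In an active column write $\omega_S=\omega_S(v^\circ)$ and $\chi_S(v)=\prod_{l\in S}\chi(\ell_l(v)/h-k_l(v^\circ))$. On the support of $\chi_*$ we have $|\ell_j(v)-hk_j(v^\circ)|\le h/4$, and hence $\chi_{\{j\}}=1$. On this set the part of $z-s/2$ not fixed by $\mathscr H$ equals
$$\big(\omega_{\{j\}}-s/2\big)+\sum_{\substack{S\not\ni j\\1\le|S|\le d-2}}\big(\omega_S+\omega_{S\cup\{j\}}\big)\chi_S+\sum_{\substack{S\not\ni j\\|S|=d-1}}\omega_S\chi_S .\tag{16}$$
Regard the first term as the coefficient of $S=\emptyset$. If $j\notin T$ and $|T|\le d-2$, the coefficients of the subsets of $T$ sum to $U_{T\cup\{j\}}-s/2$. By Möbius inversion, $W$ determines all of (16) except its last sum. Together with $\mathscr H$ it also determines $t$, $b_0$ and $\chi_*$.

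Define $\tilde g_0$ by deleting that last sum from the expression for $g_0$ in (12), in every active column. Normalize as in (13) to obtain a density $\tilde g\ge1/2$. Let $\tilde{\mathbf P}$ be the law under which $Y$ is drawn from $\tilde g$ and everything else is unchanged.

Under $\tilde{\mathbf P}$, Lemma 1 applies conditionally on $\mathscr H$ to the active columns. Thus every plug-in rule $G$ satisfies
$$\tilde{\mathbf E}e^{-D(G)}\le\big(1-\pi_0(1-e^{-c_0})\big)^N\le e^{-c_4N},\qquad c_4=\pi_0(1-e^{-c_0}).\tag{17}$$

Each deleted term, multiplied by $\chi_*$, is supported where $d$ distinct forms $\ell_l$ lie in given intervals of length $h$. This set has volume at most $h^d$ in the coordinates $v$, and at most $h^d\varepsilon/N$ in the coordinates $x$. Moreover $|g_0-\tilde g_0|\le C\Delta^{1/\alpha}$ and $\|g-\tilde g\|_2\le C\|g_0-\tilde g_0\|_2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, and using $\varepsilon^{1-d}\asymp N^\gamma$, we obtain
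$$\operatorname{KL}(\mathbf P,\tilde{\mathbf P})\le Cm\Delta^{2/\alpha}h^d\varepsilon\le Cm\Delta^{d+2/\alpha}N^{\gamma}\le Cc_*^{d+2/\alpha}N .$$
The last step uses $m\Delta_B^{d+2/\alpha}B^{\gamma-1}=1$ and $N\asymp B$. Choose $c_*$ so that the right side is at most $c_4N/4$.

*Conclusion of* (i). Apply the entropy inequality $\mathbf EF\le\operatorname{KL}(\mathbf P,\tilde{\mathbf P})+\log\tilde{\mathbf E}e^F$ to $F=-\min_{G\in\mathscr L}D(G)$. By (17), $\tilde{\mathbf E}e^F\le2^Be^{-c_4N}$. Hence
$$\mathbf E\min_{G\in\mathscr L}D(G)\ge c_4N-B\log2-c_4N/4\ge c_4N/2 .$$
Together with (15), this gives $\mathbf E\min_{G\in\mathscr L}d_\triangle(G,G^*)\ge c_4\Delta/2$.

*Proof of* (ii). We use Assouad's argument, as do MT. Take the same construction with $B=\tau^\rho$, so that $\Delta=c_*/\tau$. Fix $\omega=0$, $j=1$ and $t=0$ in every column, leaving only the signs random.

Changing one sign changes $g_0$ by $O(\Delta^{1/\alpha})$ on a set of volume $O(\Delta/N)$, and leaves $f$ unchanged. The divergence between the two laws of the data is at most
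$$Cm\Delta^{1+2/\alpha}/N\le Cc_*^{1+2/\alpha}\le1/2 .$$
By Pinsker's inequality, every point between the two possible boundaries in a column is misclassified with average probability at least $1/4$. These points have total volume at least $c\Delta$. □

**PROOF OF THEOREM 3.** The form of the rules entered the preceding proof only through Lemma 1. It suffices to prove its conclusion for decisions of rank $R$, with $J$ and $q$ depending on $R$. We use the spectral method for products of discrepancies; compare Shaltiel (2003).

For one copy of the game put $\Gamma F=\mathbf E[sF(U)\mid W]$. If $F$ is centred, the argument for (7) gives $\|\Gamma F\|^2\le(d/J)\|F\|^2$. Also $\mathbf E(s\mid W)=0$ unless one of the numbers $U_T-s/2$, $T\ni j$, equals $1/2$ or $q+1/2$. This has probability at most $|\mathscr T|/q$. Choosing first $J$ and then $q$ large, we get
$$\|\Gamma\|\le\sqrt{d/J}+\sqrt{|\mathscr T|/q}\le\frac1{2(2R+1)} .$$

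Let $o_i\in\{-1,1\}$ be the decision in copy $i$. For a set $I$ of copies, $\prod_{i\in I}o_i$ is a sum of $(2R+1)^{|I|}$ terms, each a function of $X$ times a function of $Y$, both bounded by $1$. Integrating out $X$ and $Y$ replaces these by functions of $\mathbf U$ and $\mathbf W$ with the same bounds. Operator norms multiply under tensor products, and the copies outside $I$ contribute conditional expectations of norm $1$. Therefore
$$\Big|\mathbf E\prod_{i\in I}s_io_i\Big|\le\big((2R+1)\|\Gamma\|\big)^{|I|}\le2^{-|I|}.$$
Expanding the product below gives
$$\mathbf Ee^{-D}=\mathbf E\prod_{i=1}^N\Big(\frac{1+e^{-1}}2+\frac{1-e^{-1}}2\,s_io_i\Big)\le\Big(\frac{3+e^{-1}}4\Big)^N,$$
which is the required bound. □
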